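# Transversality in Convex Dynamic Programming: An Interval of Exceptional Discount Factors under the Lower Limit, at Most One under the Upper Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi and Le Van (2015) characterize the value function among the solutions of the Bellman equation by conditions that contain two error terms. We show that when the total return is the lower limit of the partial sums, neither term can be removed, even for convex problems and generic discount factors. For every $R>1$ we construct one convex problem with five state variables whose value function, at every discount factor in $(1/R,R)$, is finite and violates the transversality condition along every path with finite total return. Under the upper limit this cannot happen. Among the discount factors at which the value function of a convex problem is nowhere $+\infty$, there is at most one at which it violates the transversality condition along some path with finite total return.

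*Keywords:* Dynamic programming, Bellman equation, transversality condition, discount factor.

*JEL Classification:* C61

## 1 Introduction

A common way to solve a dynamic problem in economics is to find a solution $v$ of the Bellman equation and then verify that it is the value function. The textbook test is the "transversality condition" $\beta^Tv(x_T)\to0$ along all feasible paths (Stokey and Lucas, 1989, Theorem 4.3). This test is sufficient but not necessary.

Kamihigashi and Le Van (2015), henceforth KL, give a test that is both necessary and sufficient. It applies whether the total return is defined as the lower or the upper limit of the partial sums. It imposes an inequality along the "good" paths, those whose total return exceeds $-\infty$. It also requires, for each $\epsilon>0$, a path that attains the supremum in the Bellman equation up to a total error $\epsilon$ and satisfies a transversality inequality up to a second error $\epsilon$. Since such paths can be hard to find, we ask two questions:

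A. Can either error term be removed?

B. If not, can the error terms be removed for most discount factors, at least in convex problems?

On Question A, KL (Section 5.3) study the cake eating problem of Gale (1967), in which the first error term is needed. None of their examples needs the second.

On Question B, the existing evidence suggests that the answer is yes. In the examples of KL in which the value function violates the transversality condition along a good path because consumption is postponed (Sections 4.3, 5.2 and 5.3), the discount factor is exactly the reciprocal of the maximal growth factor. A single critical discount factor also governs the existence of optimal programs in Brock and Gale (1969). Le Van and Morhaim (2002) show that transversality along good paths is necessary under growth and continuity assumptions. Kamihigashi (2014) gives sufficient conditions without topological assumptions, and Wiszniewska-Matyszkiel and Singh (2021) prove the necessity of a terminal condition for unbounded payoffs. To our knowledge, it has not been determined how many discount factors can be exceptional for transversality in a given convex problem.

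We show that the answers depend on which limit is used. Under the lower limit both answers are no. Theorem 1 gives a convex problem with continuous data and constant returns to scale in which *every* good path violates the transversality condition, at *every* discount factor in $(1/R,R)$, where $R>1$ is arbitrary. Each of the two error terms is needed throughout this interval.

Under the upper limit, provided that the value function is nowhere $+\infty$, the second error term is never needed (Proposition 1). If the problem is also convex, then at all such discount factors but one, the value function is characterized by conditions with no error term (Theorem 2 and Corollary 2). This result uses no topological assumption or growth bound. It fails without convexity.

## 2 A Lower Bound

We use the framework of KL. A *problem* consists of a set $X$, a nonempty-valued correspondence $\Gamma$ from $X$ to $X$ with graph $D$, and a return function $u:D\to[-\infty,\infty)$. The discount factor $\beta>0$ is not part of the problem. A problem is *convex* if $X$ is a convex subset of a real vector space, $D$ is convex, and $u$ is concave.

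A path $\pi=\{x_t\}_{t=0}^\infty$ is *feasible* if $x_{t+1}\in\Gamma(x_t)$ for all $t$. Let $\Pi$ be the set of feasible paths, and $\Pi(x_0)$ the set of those starting at $x_0$. Let $\mathrm L$ be one of $\liminf$ and $\limsup$, and let $\mathrm L^\star$ be the other. Define

$$S_T(\pi,\beta)=\sum_{t=0}^{T-1}\beta^tu(x_t,x_{t+1}),\qquad U(\pi)=\operatorname*{L}_{T\uparrow\infty}S_T(\pi,\beta),\tag{1}$$

$$v^*(x_0)=\sup_{\pi\in\Pi(x_0)}U(\pi).\tag{2}$$

A feasible path is *good* if $U(\pi)>-\infty$, and *optimal* if $U(\pi)=v^*(x_0)$. Let $\Pi^0$ be the set of good paths.

Let $V$ denote the functions on $X$ with values in $[-\infty,\infty)$. The Bellman equation for $v\in V$ is

$$v(x)=\sup_{x'\in\Gamma(x)}\{u(x,x')+\beta v(x')\},\qquad x\in X.\tag{3}$$

Given a solution $v$ and a feasible path $\pi$, put

$$M_T=S_T(\pi,\beta)+\beta^Tv(x_T).\tag{4}$$

By (3), this sequence is nonincreasing, and $M_0=v(x_0)$.

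**Theorem KL** (KL, Lemma 2.1 and Theorem 1). *Suppose that $v^*\in V$. Then $v^*$ solves (3). A solution $v\in V$ of (3) equals $v^*$ if and only if both of the following hold.*

*(a) Every good path satisfies*

$$\operatorname*{L^\star}_{T\uparrow\infty}\beta^Tv(x_T)\ge0.\tag{5}$$

*(b) For every $x_0\in X$ and $\epsilon>0$, some path in $\Pi(x_0)$ satisfies*

$$\forall T\in\mathbb N,\qquad v(x_0)\le M_T+\epsilon,\tag{6}$$

$$\operatorname*{L^\star}_{T\uparrow\infty}\beta^Tv(x_T)\le\epsilon.\tag{7}$$

Our main result limits how far these conditions can be simplified.

**Theorem 1.** *Let $\mathrm L=\liminf$ and $R>1$. There is a convex problem with $X\subset\mathbb R^5$ such that $\Gamma$ is continuous and compact-valued, $D$ is a cone, $u$ is real-valued, continuous and homogeneous of degree one, and the following hold for every $\beta\in(1/R,R)$.*

*(i) The value function $v^*$ is real-valued, continuous and concave.*

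*(ii) There is no optimal path from any state, and every good path satisfies*

$$\limsup_{T\uparrow\infty}\beta^Tv^*(x_T)>0.\tag{8}$$

*(iii) Let $v=v^*$ and $x_0\in X$. Every path in $\Pi(x_0)$ that satisfies (6) for some $\epsilon$ satisfies (8). Moreover, for all sufficiently small $\epsilon>0$, no path in $\Pi(x_0)$ satisfies both (7) and the version of (6) without the error term.*

*(iv) For every $\alpha>1$, equation (3) has a real-valued, continuous, concave solution $v_\alpha\ne v^*$ such that every feasible path satisfies*

$$0\le\limsup_{T\uparrow\infty}\beta^Tv^*(x_T)\le\limsup_{T\uparrow\infty}\beta^Tv_\alpha(x_T)\le\alpha\limsup_{T\uparrow\infty}\beta^Tv^*(x_T).\tag{9}$$

*Proof.* The problem is defined in Section 4. For the proof, see Appendix A. □

By part (ii), inequality (5) is strict along every good path. By part (iii), condition (b) is no longer necessary if either error term is deleted. By part (iv), no test based only on whether the left-hand side of (5) is zero, positive or infinite along each path can distinguish $v^*$ from $v_\alpha$.

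The conclusion of part (ii) also survives changes in the return function.

**Corollary 1.** *In the problem of Theorem 1, let $\beta\in(1/R,1)$ and add any bounded function on $D$ to $u$. Then the new value function is real-valued, and part (ii) still holds.*

*Proof.* Total returns change by a uniformly bounded amount. Hence the good paths are the same, the value function changes by a bounded function, and the left-hand side of (8) is unchanged. The new value function solves its Bellman equation by Theorem KL, so $M_T\le v^*(x_0)$ for all $T$. With (8), this gives $U(\pi)<v^*(x_0)$ for every good path. □

## 3 Simpler Conditions

In this section we identify cases in which Theorem KL can be improved. We begin with a result that does not need convexity. Its proof joins nearly optimal paths end to end, as in Dubins and Savage (1965).

**Proposition 1.** *Let $\mathrm L=\limsup$ and $v^*\in V$. Then $v^*$ satisfies condition (b) with the right-hand side of (7) replaced by zero.*

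*Proof.* See Appendix B. □

For any problem, define

$$\bar\beta=\sup\Big\{b>0:\ \sup_TS_T(\pi,b)<\infty\text{ for every }\pi\in\Pi\Big\},\tag{10}$$

with $\bar\beta=0$ if the set is empty. The bound on the partial sums in (10) may depend on the path.

**Theorem 2.** *Consider a convex problem with either choice of $\mathrm L$. Suppose that $\beta<\bar\beta$ and $v^*\in V$. Then a solution $v\in V$ of (3) equals $v^*$ if and only if*

$$\forall\pi\in\Pi^0,\qquad\lim_{T\uparrow\infty}\beta^Tv(x_T)=0,\tag{11}$$

$$\forall\pi\in\Pi\setminus\Pi^0,\qquad\lim_{T\uparrow\infty}M_T=-\infty.\tag{12}$$

*Proof.* See Appendix B. □

**Corollary 2.** *Consider a convex problem with $\mathrm L=\limsup$. Let $\beta\neq\bar\beta$ be such that $v^*\in V$. Then a solution $v\in V$ of (3) equals $v^*$ if and only if (11) and (12) hold.*

*Proof.* If $\beta>\bar\beta$, the partial sums along some feasible path are unbounded above. Then $U=\infty$ on this path, contradicting $v^*\in V$. Thus $\beta<\bar\beta$, and Theorem 2 applies. □

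In the setting of Theorem 2, let $v=v^*$ and $v(x_0)>-\infty$. Any path from $x_0$ that attains the supremum in (3) at every date has $M_T=v(x_0)$ for all $T$. It is good by (12), so by (11) it is optimal and satisfies (6) and (7) with $\epsilon=0$. The exception $\beta=\bar\beta$ in Corollary 2 cannot be avoided: in the cake eating problems of KL, a constant positive path violates (11) at $\beta=1$.

If the decision maker can always walk away, the same conclusion holds for the lower limit. Truncation plays a similar role in Arrow and Levhari (1969).

**Corollary 3.** *Consider a convex problem with $\mathrm L=\liminf$. Suppose that there is a state $\underline x$ such that $\underline x\in\Gamma(x)$ and $u(x,\underline x)\ge u(x,x')$ for all $(x,x')\in D$, and $u(\underline x,\underline x)>-\infty$. Then the conclusion of Corollary 2 holds for every $\beta\in(0,1)\setminus\{\bar\beta\}$ with $v^*\in V$.*

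*Proof.* Let $\pi\in\Pi(x_0)$ and $T\ge1$. Replacing $x_T,x_{T+1},\ldots$ by $\underline x$ shows that
$$S_T(\pi,\beta)+\beta^Tu(\underline x,\underline x)/(1-\beta)\le v^*(x_0)<\infty.$$
Hence $\beta\le\bar\beta$, and Theorem 2 applies. □

Finally, the interval in Theorem 1 cannot be extended down to zero.

**Proposition 2.** *Consider a convex problem in which $X\subset\mathbb R^n$ and each $\Gamma(x)$ is bounded. For either choice of $\mathrm L$ and all sufficiently small $\beta>0$, the value function belongs to $V$ and satisfies (11) and (12).*

*Proof.* See Appendix B. □

## 4 An Example with an Interval of Exceptional Discount Factors

Here we define the problem of Theorem 1. It is a divisible version of Wicksell's problem of when to cut a growing tree. As in Boldrin and Montrucchio (1986), we work backward from the value function to the return function. The difficulty is that one return function must serve all discount factors.

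### 4.1 Valuations and the Credit Limit

Fix $R>1$ and $\theta>4R$. For $b\in[1/R,R]$ and $k,z\ge0$, define

$$h_b(k,z)=k^{\gamma(b)}z^{1-\gamma(b)},\qquad\gamma(b)=\tfrac12(1-\log_\theta b)\in(0,1).\tag{13}$$

Each $h_b$ is nondecreasing, concave and homogeneous of degree one, and hence superadditive. Since $b\,\theta^{2\gamma(b)-1}=1$, we have

$$b\,h_b(\theta k,z/\theta)=h_b(k,z).\tag{14}$$

Choose integers $1=n_1<m_1<n_2<m_2<\cdots$ recursively so that

$$m_j\ge j\theta^{2n_j},\qquad 4^{-n_{j+1}}\big(j\theta^{2m_j}+2\big)\le1/j.\tag{15}$$

Define

$$\psi(k,z)=\sum_{j=1}^\infty\theta^{-2n_j}\min\{k,\theta^{2m_j}z\},\qquad\psi_T=\psi(\theta^T,\theta^{-T}).\tag{16}$$

The function $\psi$ is continuous, nondecreasing, concave and homogeneous of degree one. It satisfies $\psi(k,z)\le k/(\theta^2-1)\le k/2$.

### 4.2 The Problem

A state is a vector $x=(k,z,y,w,c)$ in $X=(0,\infty)^3\times\mathbb R\times[0,\infty)$. We let $x'=(k',z',y',w',c')$ belong to $\Gamma(x)$ if

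$$k'=\theta(k-p),\qquad z'=(z-q)/\theta,\qquad y'=y/\theta^3,\tag{17}$$

where

$$0\le p\le c'\le\psi(k,z),\qquad0\le q\le\min\{z/2,\sqrt{yp}\},\qquad|w'+c|\le2R\,\psi(k,z).\tag{18}$$

For such a transition, define

$$f(b)=h_b(p,q)-b(w'+c)+b^2c',\qquad u(x,x')=w-q+\min_{b\in[1/R,R]}f(b).\tag{19}$$

One may think of $k$ as timber, $z$ as soil, and $y$ as equipment. The owner receives $w$ today and owes $c$ tomorrow. She harvests $(p,q)$ at a cost $q$, and signs a contract under which she receives $w'+c$ tomorrow and pays $c'$ the day after. The final payment must be at least $p$, and the size of the contract is limited by $\psi$. The buyer values the harvest and the contract at the discount factor least favorable to the owner.

By (17), $p$ and $q$ are linear in $(x,x')$. Hence $D$ is a convex cone, and $u$ is concave and homogeneous of degree one. Since $f(b)$ is jointly continuous in $(b,x,x')$, the function $u$ is real-valued and continuous. The solutions of (18) are given by
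$$c'=a_1\psi(k,z),\quad p=a_2c',\quad q=a_3\min\{z/2,\sqrt{yp}\},\quad w'=-c+2Ra_4\psi(k,z),$$
with $a\in[0,1]^3\times[-1,1]$. These expressions are continuous in $(x,a)$, so $\Gamma$ is continuous with nonempty compact values. The values lie in $X$ because $p\le k/2$ and $q\le z/2$.

Appendix A shows that for every $\beta\in(1/R,R)$, the value function is

$$v(x)=h_\beta(k,z)+w-\beta c.\tag{20}$$

The idea is as follows. By (14), the forest keeps its present value while it stands, whatever $\beta$ may be. Any fraction below one of this value can be realized by finitely many harvests. However, an efficient harvest at date $T$ temporarily lowers the partial sums by an amount of order $\beta^Tp$. The lower limit ignores finitely many such dips, but exhausting the forest efficiently would require an unbounded sequence of them. Every good path therefore leaves part of the forest standing forever.

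We do not claim that five state variables are the fewest possible.

## 5 Examples on the Scope of Theorem 2

### 5.1 Convexity Cannot Be Dropped

Let $X$ be the disjoint union of the "ages" $n\in\mathbb Z_+$ and the "debts" $d\ge0$. From age $n$ one may move to age $n+1$ with return $0$, or cut the tree and move to any debt $d$ with return $\inf_{0<b<1}\{b^{-n}+bd\}-1$. From debt $d$ one moves to debt $0$ with return $-d$. Every path has at most two nonzero returns, so $\bar\beta=\infty$ and the choice of $\mathrm L$ is irrelevant.

Let $\beta\in(0,1)$. Starting from age $n$ and cutting at date $T$ yields at most $\beta^{-n}-\beta^T$, with equality for $d=(n+T)\beta^{-n-T-1}$. Hence the value at age $n$ is $\beta^{-n}$. The path that never cuts is good and has $\beta^Tv^*(x_T)=\beta^{-n}$ for all $T$. Thus $v^*$ violates (11) at every $\beta\in(0,1)$.

### 5.2 Condition (12) Cannot Be Dropped

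This example is a convex variant of the one in KL (Section 4.2). Let $X=\mathbb R_+$, $\Gamma(x)=\{2x\}$ and $u(x,x')=-x$, so that $\bar\beta=\infty$. For $\beta>1/2$, the function $v(x)=x/(2\beta-1)$ solves (3). It satisfies (11) because the only good path is the zero path. However, $v^*(x)=-\infty$ for $x>0$.

## 6 Appendix A: Proof of Theorem 1

Throughout this appendix we consider the problem of Section 4 with $\mathrm L=\liminf$. We fix $\beta\in(1/R,R)$ and define $v$ by (20).

**Lemma 6.1.** *We have $R^{n_j}\psi_{n_j}\to0$ as $j\uparrow\infty$. The sequence $\theta^{-T}\psi_T$ is nonincreasing, is at most $1/2$, and has an infinite sum.*

*Proof.* By homogeneity, $\theta^{-T}\psi_T=\psi(1,\theta^{-2T})$, which is nonincreasing and at most $1/2$. For $1\le T\le m_j$ it is at least $\theta^{-2n_j}$. By (15), its sum is therefore at least $j$ for every $j$.

Let $T=n_{j+1}$. Splitting the series in (16) after its $j$th term gives
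$$\psi(1,\theta^{-2T})\le\theta^{-2T}\big(j\theta^{2m_j}+2\big).$$
Hence $R^T\psi_T\le(R/\theta)^T(j\theta^{2m_j}+2)\le1/j$ by (15). □

### 6.1 The Value Function

Define the *loss* of a transition by $\delta(x,x')=v(x)-u(x,x')-\beta v(x')$. By (14), (17) and (19),

$$\delta(x,x')=\big[h_\beta(k,z)-h_\beta(k-p,z-q)-h_\beta(p,q)\big]+q+\big[f(\beta)-\min_bf(b)\big].\tag{21}$$

Each of the three terms is nonnegative, the first by superadditivity.

Call a transition *idle* if $p=q=c'=0$ and $w'=-c$. An idle transition is feasible from every state and has zero loss. Hence $v$ solves (3). Two consecutive idle transitions lead to a state with $w=c=0$.

For a feasible path, write $p_t,q_t,f_t,\delta_t$ for the quantities associated with $(x_t,x_{t+1})$, and set
$$H_T=\beta^Th_\beta(k_T,z_T),\qquad\phi_T=\beta^T(w_T-\beta c_T),$$
$$\Delta=\sum_{t=0}^\infty\beta^t\delta_t,\qquad\Lambda=\limsup_{T\uparrow\infty}\beta^Tv(x_T).$$
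Then $\beta^Tv(x_T)=H_T+\phi_T$. By (14) and (17),

$$H_T=h_\beta\Big(k_0\prod_{t<T}(1-p_t/k_t),\ z_0\prod_{t<T}(1-q_t/z_t)\Big).\tag{22}$$

Thus $H_T$ decreases to a limit $H_\infty\ge0$.

**Lemma 6.2.** *Every feasible path satisfies $\Lambda\ge H_\infty\ge0$ and*

$$U(\pi)=v(x_0)-\Delta-\Lambda.\tag{23}$$

*In particular, the path is good if and only if $\Delta$ and $\Lambda$ are finite.*

*Proof.* Let $T\ge2$ and $t\in\{T-2,T-1\}$. Then $k_t\le\theta^Tk_0$ and $z_t\le\theta^{2-T}z_0$, so $\psi(k_t,z_t)\le\theta^2\max\{k_0,z_0\}\psi_T$. By (18),
$$|w_T-\beta c_T|\le|w_T+c_{T-1}|+c_{T-1}+Rc_T\le(3R+1)\theta^2\max\{k_0,z_0\}\psi_T.$$
Lemma 6.1 now gives $\phi_{n_j}\to0$. Hence $\beta^Tv(x_T)\to H_\infty$ along the dates $T=n_j$, and $\Lambda\ge H_\infty$.

By the definition of the loss,

$$S_T(\pi,\beta)=v(x_0)-\sum_{t<T}\beta^t\delta_t-\beta^Tv(x_T).\tag{24}$$

If $\Delta<\infty$, taking lower limits yields (23). If $\Delta=\infty$, then $S_{n_j}(\pi,\beta)\to-\infty$, so both sides of (23) equal $-\infty$. □

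**Lemma 6.3.** *Let $x\in X$ satisfy $w=c=0$ and $k\ge z$. Let*

$$0\le\lambda\le\min\{\psi(k,z)/k,\ yk/z^2\}.\tag{25}$$

*Then there is a feasible transition from $x$ with $p=\lambda k$, $q=\lambda z$ and loss $q$.*

*Proof.* Let $\tau=\frac12\log_\theta(k/z)\ge0$. By (13), $h_b(p,q)=p(\theta b)^{-\tau}$. Choose
$$c'=p,\qquad w'=p\big[2\beta-\tau(\theta\beta)^{-\tau}/\beta\big].$$
Since $\theta\beta>4$, we have $0\le\tau(\theta\beta)^{-\tau}\le1$, and so $|w'|\le2Rp$. From (25) we obtain $p\le\psi(k,z)$, $q\le z/2$ and $q^2\le yp$. Thus (18) holds.

The function $f(b)=p(\theta b)^{-\tau}-bw'+b^2p$ is convex, and $f'(\beta)=0$. Hence the last term of (21) vanishes. The first term vanishes by homogeneity. □

**Lemma 6.4.** *We have $v=v^*$.*

*Proof.* By Lemma 6.2, it suffices to find, for each $x_0\in X$ and $\epsilon>0$, a path in $\Pi(x_0)$ with $\Delta\le\epsilon$ and $\Lambda\le\epsilon$. Put
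$$a=\min\{1,\ z_0/k_0,\ y_0k_0/z_0^2\},\qquad\lambda_T=a\,\theta^{-T}\psi_T.$$
Choose $T_0\ge2$ so large that $\theta^{2T_0}k_0\ge z_0$ and $z_0\sum_{T\ge T_0}4^{-T}\le\epsilon$. Lemma 6.1 implies $\sum_i\lambda_{T_0+3i}=\infty$. Hence there is $N$ with

$$h_\beta(k_0,z_0)\prod_{i=0}^{N}(1-\lambda_{T_0+3i})\le\epsilon.\tag{26}$$

At the dates $T=T_0+3i$ with $0\le i\le N$, use the transition of Lemma 6.3 with $\lambda=\lambda_T$. At all other dates use the idle transition.

We check that Lemma 6.3 applies at each of these dates. The two preceding transitions are idle, so $w_T=c_T=0$. Earlier harvests removed equal fractions of the two stocks, so $k_T=s\theta^Tk_0$ and $z_T=s\theta^{-T}z_0$ for some $s\in(0,1]$. Therefore $k_T\ge z_T$, and
$$\frac{\psi(k_T,z_T)}{k_T}=\psi\Big(1,\theta^{-2T}\frac{z_0}{k_0}\Big)\ge\psi(a,a\theta^{-2T})=\lambda_T,\qquad\frac{y_Tk_T}{z_T^2}=\frac{y_0k_0}{sz_0^2}\ge a\ge\lambda_T.$$
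Thus the path is feasible.

Its losses vanish before $T_0$, and afterward $\beta^T\delta_T=\beta^Tq_T\le(\beta/\theta)^Tz_0\le4^{-T}z_0$. Hence $\Delta\le\epsilon$. Since $\phi_T=0$ for all large $T$, we have $\Lambda=H_\infty\le\epsilon$ by (22) and (26). □

### 6.2 Failure of Transversality

**Lemma 6.5.** *Every good path satisfies $H_\infty>0$.*

*Proof.* By Lemma 6.2, $\Delta$ and $\Lambda$ are finite. Since $\phi_T\le\beta^Tv(x_T)$, there is $\Phi\ge0$ with $\phi_T\le\Phi$ for all $T$.

Fix $b\in(1/R,\beta)$. By (21) and (19),

$$\delta_t\ge f_t(\beta)-f_t(b)\ge-h_b(p_t,q_t)+(\beta-b)\big[bc_{t+1}-c_t-(w_{t+1}-\beta c_{t+1})\big].\tag{27}$$

Using $b<\beta$ and (14), we have
$$\delta_t\le\Delta b^{-t},\qquad w_{t+1}-\beta c_{t+1}\le\Phi b^{-t-1},$$
$$h_b(p_t,q_t)\le h_b(\theta^tk_0,\theta^{-t}z_0)=b^{-t}h_b(k_0,z_0).$$
Substituting these bounds into (27) and multiplying by $b^t/(\beta-b)$ gives
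$$b^{t+1}c_{t+1}-b^tc_t\le\frac{\Delta+h_b(k_0,z_0)}{\beta-b}+\frac{\Phi}{b}.$$
Thus $b^tc_t$ grows at most linearly. Since $1/b<R$, there is a constant $C$ such that $p_t\le c_{t+1}\le CR^t$ for all $t$.

The ratios $p_t/k_t$ and $q_t/z_t$ are at most $1/2$. Hence $k_t\ge(\theta/2)^tk_0$ and $z_t\ge(2\theta)^{-t}z_0$. Using also $q_t\le\sqrt{y_tp_t}$ and $y_t=\theta^{-3t}y_0$, we obtain
$$\frac{p_t}{k_t}\le\frac C{k_0}\Big(\frac{2R}\theta\Big)^t,\qquad\frac{q_t}{z_t}\le\frac{\sqrt{Cy_0}}{z_0}\Big(\frac{4R}\theta\Big)^{t/2}.$$
Both sequences are summable because $\theta>4R$. As their terms are at most $1/2$, both products in (22) have positive limits. Therefore $H_\infty>0$. □

We now complete the proof of Theorem 1. The properties of $\Gamma$ and $u$ were verified in Subsection 4.2. Part (i) follows from Lemma 6.4 and (20). Lemmas 6.2 and 6.5 give $\Lambda>0$ along every good path, and then (23) shows that no path is optimal. This proves part (ii).

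For part (iii), note from (24) that (6) is equivalent to $\Delta\le\epsilon$. A path with this property either has $\Lambda=\infty$ or is good. In both cases (8) holds. Now suppose that $\Delta=0$. Then all three terms of (21) vanish at every date. The second gives $q_t=0$. The first then gives $h_\beta(k_t,z_t)=h_\beta(k_t-p_t,z_t)$, so $p_t=0$. Hence $\Lambda\ge H_\infty=h_\beta(k_0,z_0)$, and (7) fails for every $\epsilon<h_\beta(k_0,z_0)$.

For part (iv), let $v_\alpha(x)=v(x)+(\alpha-1)h_\beta(k,z)$. By (14),
$$v_\alpha(x)-u(x,x')-\beta v_\alpha(x')=\delta(x,x')+(\alpha-1)\big[h_\beta(k,z)-h_\beta(k-p,z-q)\big].$$
This is nonnegative, and it vanishes for the idle transition. Hence $v_\alpha$ solves (3). Along any feasible path, $\limsup_T\beta^Tv_\alpha(x_T)=\Lambda+(\alpha-1)H_\infty$. Since $0\le H_\infty\le\Lambda$, we obtain (9).

## 7 Appendix B: Proofs of Theorem 2 and the Propositions

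### 7.1 Proof of Theorem 2

Since $\beta<\bar\beta$, we can fix $b>\beta$ such that $\sup_TS_T(\pi,b)<\infty$ for every $\pi\in\Pi$. Let $r=\beta/b<1$.

**Lemma 7.1.** *For every $\pi\in\Pi$, the sequence $S_T(\pi,\beta)$ converges in $[-\infty,\infty)$, and*

$$U(\pi)=(1-r)\sum_{T=1}^\infty r^{T-1}S_T(\pi,b).\tag{28}$$

*If $\pi$ is good, this series converges absolutely.*

*Proof.* Let $s_T=S_T(\pi,b)$. Since $s_T$ is bounded above, the series either converges absolutely or has sum $-\infty$. If some return equals $-\infty$, the assertions are immediate. Otherwise, summation by parts gives
$$S_T(\pi,\beta)=r^{T-1}s_T+(1-r)\sum_{t=1}^{T-1}r^{t-1}s_t.$$
If the series converges absolutely, then $r^{T-1}s_T\to0$. If its sum is $-\infty$, then $S_T(\pi,\beta)\to-\infty$ because $r^{T-1}s_T$ is bounded above. □

Convexity enters only in the next lemma, whose proof adapts the category argument for the Banach–Steinhaus theorem.

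**Lemma 7.2.** *Let $\pi=\{x_t\}\in\Pi$. For each $n\ge1$, let $\pi^n=\{x_t^n\}$ be a good path that agrees with $\pi$ at dates $0,\ldots,n$. Then $\limsup_nU(\pi^n)\le U(\pi)$.*

*Proof.* Put $s^n_T=S_T(\pi^n,b)\in\mathbb R$. For $n\ge T$ we have $s^n_T=S_T(\pi,b)$, so $s_T^n$ is bounded in $n$ for each $T$. Let $P$ be the set of probability vectors $\lambda=\{\lambda_n\}_{n\ge1}$. It is complete in the $\ell^1$ metric, and each function $F_T(\lambda)=\sum_n\lambda_ns^n_T$ is continuous on it.

For $\lambda\in P$, define a path $\pi^\lambda$ by
$$x^\lambda_t=\sum_{n\le N}\lambda_nx^n_t+\Big(\sum_{n>N}\lambda_n\Big)x_t,$$
where $N\ge t$ is arbitrary. The choice of $N$ does not affect the result. Taking $N=t+1$ expresses $(x^\lambda_t,x^\lambda_{t+1})$ as a finite convex combination of points of $D$. Hence $\pi^\lambda$ is feasible, and $F_T(\lambda)\le S_T(\pi^\lambda,b)$ by concavity. It follows that $\sup_TF_T(\lambda)<\infty$ for every $\lambda\in P$.

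By the Baire category theorem, there is $K\in\mathbb N$ such that the closed set $\{\lambda\in P:\sup_TF_T(\lambda)\le K\}$ has nonempty interior in $P$. This interior contains a vector $\mu$ with finite support. Let $e_n$ be the $n$th unit vector. The distance from $\mu$ to $(1-\eta)\mu+\eta e_n$ is at most $2\eta$. Thus for some $\eta\in(0,1)$, we have $(1-\eta)F_T(\mu)+\eta s^n_T\le K$ for all $n$ and $T$. Consequently,
$$\forall n,T,\qquad s^n_T\le\kappa_T:=\big(K+|F_T(\mu)|\big)/\eta.$$

Since $\mu$ has finite support and each $\pi^n$ is good, Lemma 7.1 gives $\sum_Tr^T\kappa_T<\infty$. Since $s^n_T\to S_T(\pi,b)$ for each $T$, the conclusion follows from (28) and Fatou's lemma applied to $r^{T-1}(\kappa_T-s^n_T)$. □

Let $v\in V$ solve (3). By Lemma 7.1, conditions (11) and (12) together are equivalent to

$$\forall\pi\in\Pi,\qquad\lim_{T\uparrow\infty}M_T=U(\pi).\tag{29}$$

*Sufficiency.* Every path in $\Pi(x_0)$ has $\lim_TM_T\le v(x_0)$. If $v(x_0)>-\infty$ and $\epsilon>0$, then (3) allows us to choose $x_1,x_2,\ldots$ successively so that $M_{t+1}\ge M_t-2^{-t-1}\epsilon$. Hence $v(x_0)=\sup_{\pi\in\Pi(x_0)}\lim_TM_T$ for all $x_0$. Under (29), the right-hand side is $v^*(x_0)$.

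*Necessity.* Let $v=v^*$ and $\pi\in\Pi$. By (1) and (2), $M_n$ is the supremum of $U$ over the feasible paths that agree with $\pi$ at dates $0,\ldots,n$. Thus $M_\infty:=\lim_nM_n\ge U(\pi)$, with equality if $M_\infty=-\infty$. If $M_\infty>-\infty$, choose for each $n$ such a path $\pi^n$ with $U(\pi^n)\ge M_\infty-1/n$. Lemma 7.2 gives $U(\pi)\ge M_\infty$. This proves (29).

### 7.2 Proof of Proposition 1

Let $v=v^*$, which satisfies condition (b) by Theorem KL. Fix $x_0\in X$ and $\epsilon>0$. Put $\epsilon_j=2^{-j-1}\epsilon$ and $T_0=0$.

Suppose that $x_0,\ldots,x_{T_j}$ have been chosen. Apply condition (b) at the state $x_{T_j}$ with error $\beta^{-T_j}\epsilon_j$. This gives a continuation along which $M_{T_j}\le M_T+\epsilon_j$ for all $T>T_j$ and $\liminf_T\beta^Tv(x_T)\le\epsilon_j$. Follow it up to a date $T_{j+1}>T_j$ at which $\beta^{T_{j+1}}v(x_{T_{j+1}})\le2\epsilon_j$.

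The resulting path satisfies (6) because $\sum_j\epsilon_j=\epsilon$. It satisfies $\liminf_T\beta^Tv(x_T)\le0$ because $\epsilon_j\to0$.

### 7.3 Proof of Proposition 2

We claim that there is $K\geq 1$ with $1+|x'|\le K(1+|x|)$ on $D$. Otherwise there are points $(x_j,x_j')\in D$ with $|x_j'|/(1+|x_j|)\to\infty$. A subsequence of $(x_j,x_j')/|x_j'|$ then converges to some $(0,d)$ with $d\ne0$. This is a recession direction of the closure of $D$, and hence of its relative interior (Rockafellar, 1970, Theorem 8.2 and Corollary 8.3.1). Some $\Gamma(x)$ is therefore unbounded, a contradiction.

A concave function in finite dimensions with values in $[-\infty,\infty)$ lies below an affine function (Rockafellar, 1970, Corollary 12.1.2). Hence there is $C\ge0$ such that $u(x_t,x_{t+1})\le CK^t(1+|x_0|)$ along every feasible path. It follows that $\bar\beta\ge1/K$ and that $v^*\in V$ for all $\beta<1/K$. Theorems KL and 2 complete the proof.
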